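# The Constant Term in the Asymptotic Capacity of the Split-Step Optical Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-power capacity $\mathcal C(\mathcal P)$ of the modified split-step Fourier model of optical fiber is determined up to a vanishing error. The model has a fixed number $n\ge2$ of samples, a fixed number $K$ of segments, and a fully dispersive linear step. For constant loss and $K\ge3$, we prove that $n\mathcal C=\frac12\log(n\mathcal P/2N_0)+\Gamma+o(1)$, where $N_0$ is the input-referred noise power. For frequency-dependent loss that avoids one explicit resonance, and $K\ge4$, we prove that $n\mathcal C=\log\log\mathcal P+\chi+o(1)$. The constants $\Gamma$ and $\chi$ are given by variational formulas. Yousefi stated these two laws with an undetermined bounded remainder. We show that in every other fully dispersive case that statement fails. Finally, we evaluate the constants when a fixed fiber that couples every pair of samples is cut into many segments. Up to $o(1)$ and explicit integrals, $\Gamma$ equals $\frac{n-1}2\log K$ and $\chi$ equals $\frac n2\log K$. The formula for $\chi$ needs $n\ge3$ and a generic condition on the couplings.

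## I. Introduction

At high launch power, the Kerr effect turns weak amplifier noise into a completely random phase. Dispersion makes samples with random phases interfere, so the amplitudes become random too. Yousefi [1] studied the outcome in a model with $n$ samples and $K$ segments, each consisting of a noisy nonlinear step and a dispersion-loss matrix $R$. The main theorem of [1] states that the capacity per sample satisfies

$$
n\mathcal C(\mathcal P)=\begin{cases}\frac12\log\mathcal P+O(1),&\text{constant loss},\\ \log\log\mathcal P+O(1),&\text{non-constant loss}.\end{cases}\tag{1}
$$

The bounded term is not determined there. Later work [2], which lets $K$ grow with the power, quotes (1) in the same form. The term matters, because $\log\log\mathcal P$ stays below 5 nats up to $\mathcal P=10^{60}$.

This paper identifies that term and the exact range of validity of (1). Put $D(\theta)=\operatorname{diag}(e^{j\theta_1},\dots,e^{j\theta_n})$ and

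$$
M=D(\Theta_K)\,R\,D(\Theta_{K-1})\cdots R\,D(\Theta_1),
$$

where all $nK$ angles are independent and uniform. With $\hat y=y/\|y\|$, define

$$
\Gamma=\sup_U I\big(U;\widehat{MU}\big),\qquad
\chi=\sup_U\Big\{h\big(\widehat{MU}\big)-h\big(\log\|MU\|^2,\widehat{MU}\,\big|\,U\big)\Big\}.\tag{2}
$$

Here $U$ ranges over random unit vectors in $\mathbb C^n$ independent of $M$. Let $\lambda_f$, $f\in\mathbb Z_n$, be the frequency response of $R$. We call $R$ *resonant* if $n$ is even and $\bar\lambda_{f+n/2}\lambda_f$ does not depend on $f$.

**Theorem 1.** *Consider the fully dispersive model of Section III, with $n\ge2$ and $K$ fixed and with noise variance $\sigma^2$ per segment. Let $\mathcal P\to\infty$.*

*(a) If the loss is constant, $|\lambda_f|=\rho$, and $K\ge3$, then $\Gamma$ is finite and*

$$
n\mathcal C(\mathcal P)=\frac12\log\frac{n\mathcal P}{2N_0}+\Gamma+o(1),\qquad N_0=\sigma^2\sum_{i=0}^{K-1}\rho^{-2i}.
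$$

*(b) If the loss is non-constant, $R$ is not resonant, and $K\ge4$, then $\chi$ is finite and*

$$
n\mathcal C(\mathcal P)=\log\log\mathcal P+\chi+o(1).
$$

The split-step method is meant to be used with many segments. A fixed fiber then has $R=e^{A/K}$ for a fixed circulant matrix $A=(a_{kl})$. In this regime (2) can be solved. On the simplex $\mathcal S=\{p\in(0,1)^n:\sum_kp_k=1\}$, with $dp=dp_1\cdots dp_{n-1}$, define the matrix $\mathsf L(p)$ by

$$
\mathsf L_{kk}=p_k\sum_{l\ne k}|a_{kl}|^2p_l,\qquad \mathsf L_{kl}=p_kp_l\,\Re(a_{kl}a_{lk})\quad(k\ne l).
$$

**Theorem 2.** *Let $R=e^{A/K}$, where $a_{kl}\ne0$ for all $k\ne l$, and let $K\to\infty$.*

*(a) If the loss is constant, then*

$$
\Gamma=\frac{n-1}2\log\frac K{4\pi e}+\log\int_{\mathcal S}\Big(\sum_{\mathcal T}\prod_{\{k,l\}\in\mathcal T}|a_{kl}|^2p_kp_l\Big)^{-1/2}dp+o(1),
$$

*where $\mathcal T$ runs over the spanning trees on $\{1,\dots,n\}$.*

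*(b) If $n\ge3$ and $a_{kl}a_{lk}\notin\mathbb R$ for all $k\ne l$, then Theorem 1(b) applies for large $K$, and*

$$
\chi=\frac n2\log\frac K{4\pi e}+\log\int_{\mathcal S}\big(\det\mathsf L(p)\big)^{-1/2}dp+o(1).
$$

*Both integrals are finite.*

For example, $n=3$ and constant loss give $\Gamma=\log\big(K/(2e|a_{12}|^2)\big)+o(1)$. The remainder in (1) is therefore unbounded in $K$.

The hypotheses cover the usual fiber. Let $A$ have frequency response $(j\beta-\alpha)f^2$ for $-n/2<f\le n/2$, with $\beta\ne0$. Its off-diagonal entries are non-zero real multiples of $j\beta-\alpha$. Part (a) applies if $\alpha=0$. Part (b) applies to the parabolic loss $\alpha\ne0$ when $n\ge3$.

The last result shows that the conditions of Theorem 1 cannot be relaxed.

**Theorem 3.** *Consider the fully dispersive model of Section III.*

*(a) If $K=3$, or if $R$ is resonant and $K\ge3$, then $n\mathcal C(\mathcal P)=\frac12\log\mathcal P+O(1)$.*

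*(b) If $K\le2$, then $n\mathcal C(\mathcal P)\ge\frac12\log\mathcal P+\log\log\mathcal P-O(1)$.*

*Hence (1) holds exactly in the cases covered by Theorem 1.*

Resonant matrices have non-constant loss, so they violate (1) however large $K$ is. An example is $R=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix}$.

Sections II and III contain preliminaries and the model. Theorem 1 is proved in Section IV, where the main ingredient is a rank computation showing that three or four segments randomize the output for *every* input direction. Theorem 2 is proved in Section V through a local limit theorem for the matrix product. Theorem 3 is proved in Section VI. Earlier work is discussed in Section VII.

## II. Notation and Preliminaries

Logarithms are natural. For $x\in\mathbb C^n$, $\|x\|$ is the Euclidean norm, $|x|$ is the vector of amplitudes, and $|x|^2$ is the vector of intensities. The unit sphere of $\mathbb C^n$ is $\mathbb S$. Entropy and volume on a sphere refer to surface measure. Total variation is abbreviated TV. The constants $C,c>0$ may change from line to line and never depend on the input or on $\mathcal P$.

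**Definition 1.** A family of probability laws on $\mathbb R^d$, $\mathbb S$ or $\mathbb R\times\mathbb S$ is *tame* if its second moments are bounded and

$$
\Pr(\Omega)\le C\operatorname{vol}(\Omega)^\beta
$$

for all Borel sets $\Omega$, with common constants $C$ and $\beta\in(0,1]$.

Mixtures of a tame family are tame. Tameness also passes from $Z$ to $f(Z)$ if $f(Z)$ has bounded second moments and

$$
\operatorname{vol}\big(f^{-1}(\Omega)\cap\{\|z\|\le a\}\big)\le Ca^C\operatorname{vol}(\Omega),\qquad a\ge1.\tag{3}
$$

Indeed, $\Pr(f(Z)\in\Omega)\le Ca^{-2}+C(a^C\operatorname{vol}\Omega)^\beta$, and we take $a$ to be a small negative power of $\operatorname{vol}\Omega$.

**Lemma 1.** *On a tame family, differential entropy is bounded and uniformly continuous in TV.*

By a *polynomial* we mean one of bounded degree in a bounded number of real variables and exponentials $e^{\pm j\theta_l}$. The largest modulus of a coefficient of $J$ is $\|J\|$.

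**Lemma 2.** *In (a) and (b), let $\xi$ have density at most $C$ on $[1,2]^a\times[0,2\pi)^b$.*

*(a) A polynomial $J\ne0$ satisfies $\Pr(|J(\xi)|\le t\|J\|)\le Ct^c$.*

*(b) If $J\neq0$ is a $d\times d$ Jacobian minor of a polynomial map $f$ into $\mathbb R^d$, then $\Pr(f(\xi)\in\Omega)\le C(\operatorname{vol}\Omega/\|J\|)^c$.*

*(c) Let $\xi$ have any density. Suppose $f_i\to f$ in $C^1$ on compact sets, where $f$ maps into $\mathbb R^d$ and has rank $d$ almost everywhere. Then $f_i(\xi)\to f(\xi)$ in TV.*

These facts are standard in kind. Proofs are in Appendix A.

## III. The Split-Step Model

We use the modified split-step model of [1, Sec. III]. The nonlinear step acts independently on each sample $v$:

$$
v\mapsto e^{j\Phi}(v+W),\qquad \Phi=\gamma\mu\sum_{i=1}^L|v+S_i|^2,\qquad W=S_L.
$$

Here $\gamma\ne0$, $\mu>0$, $L\ge2$, and $S_i$ is a random walk with independent $\mathcal N_{\mathbb C}(0,\sigma^2/L)$ increments. The linear step multiplies the signal by an invertible circulant matrix $R=(r_{kl})$. As in [1], we impose the following condition throughout.

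**Assumption 1.** $R$ is fully dispersive: every $r_{kl}$ is non-zero.

The link has $K$ nonlinear steps separated by linear steps. A final linear step is invertible and is omitted. The input is $X$, the output is $Y$, and the input to nonlinear step $i$ is $V_i$. The capacity is

$$
\mathcal C(\mathcal P)=\tfrac1n\sup\{I(X;Y):\mathbb E\|X\|^2\le n\mathcal P\}.
$$

Write $M_1=I$, $M_i(\theta)=RD(\theta_{i-1})\cdots RD(\theta_1)$ and $M(\theta)=D(\theta_K)M_K(\theta)$. Collect all phases in $\Phi$ and all additive noises in $W$. Then

$$
Y=M(\Phi)(X+Z),\qquad Z=\sum_{i=1}^KM_i(\Phi)^{-1}W_i.\tag{4}
$$

**Lemma 3.** *In one nonlinear step, the density of $\Phi$ modulo $2\pi$, given $v$ and $W$, is at most $C$. The law of $(W,\Phi)$ is within TV distance $C/(1+|v|)$ of the law of $(W,\Theta)$, where $\Theta$ is uniform and independent of $W$.*

The proof is in Appendix B. The *ideal channel* is (4) with $\Phi$ replaced by uniform angles $\Theta$ independent of $(X,W)$. Applying Lemma 3 step by step gives, for every input $x$,

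$$
\operatorname{law}(W,\Phi\mid X=x)\le C\operatorname{law}(W,\Theta).\tag{5}
$$

Let $\Psi=\operatorname{diag}(\omega^k)$ with $\omega=e^{2\pi j/n}$. This matrix shifts frequency by one. Resonance therefore means that

$$
R^*\Psi^{n/2}R=b\,\Psi^{n/2}\quad\text{for some }b\ne0.\tag{6}
$$

If the loss were also constant, $\Psi^{n/2}R$ would be a multiple of $R\Psi^{n/2}$, which Assumption 1 excludes.

**Lemma 4.** *If $R^*\Lambda R$ is diagonal for some complex diagonal $\Lambda\ne0$, then $R$ has constant loss or is resonant.*

*Proof.* Write $\Lambda=\sum_ac_a\Psi^a$. A matrix is diagonal exactly when it is circulant in the Fourier basis. Hence, for any $a$ with $c_a\ne0$, the product $\bar\lambda_{f+a}\lambda_f=b$ is independent of $f$. It follows that $\lambda_{f+2a}=(\bar b/b)\lambda_f$, that is, $\Psi^{-2a}R\Psi^{2a}=(\bar b/b)R$. Comparing the non-zero entries $(1,1)$ and $(1,2)$ gives $\omega^{2a}=1$. Thus $a=0$, which is constant loss, or $a=n/2$, which is resonance. ∎

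## IV. Proof of Theorem 1

The mechanism is visible for $n=2$ and $R=\begin{pmatrix}a&b\\b&a\end{pmatrix}$. Fix the input intensities $(p_1,p_2)$ and vary the phase difference. The output intensities trace an ellipse whose size is proportional to $\sqrt{p_1p_2}$. The ellipse collapses to a line segment when $\bar ab$ is imaginary (constant loss) or real (resonance). Otherwise, an earlier random phase changes $p_1p_2$, and the ellipses sweep out a region of positive area.

Step 1 extends this observation to every $n$. Step 2 turns it into a limit theorem for the channel law, uniform in the input direction. Step 3 optimizes the input.

### A. Step 1): Rank of the Intensity Map

For $p\in(0,\infty)^n$, let $q(p,\theta)=|Rz|^2$, where $z_l=\sqrt{p_l}\,e^{j\theta_l}$.

**Lemma 5.** *(a) The matrix $\partial q/\partial(\theta_2,\dots,\theta_n)$ has rank $n-1$ for almost every $\theta$.*

*(b) Let the loss be non-constant and $R$ non-resonant. Let $p(s)$ be a smooth curve such that $p_l'(s_0)\ne0$ and $(p_1p_l)'(s_0)\ne0$ for all $l\ge2$. Then $\partial q(p(s),\theta)/\partial(s,\theta_2,\dots,\theta_n)$ is non-singular at $s_0$ for almost every $\theta$.*

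*Proof.* Put $w_l=z_1\bar z_l$. Then $w_1=p_1$ and $\bar z_lz_m=w_lp_m/w_m$. Apply the invertible linear map

$$
G=\bar R^{-1}\operatorname{diag}(1/r_{11},\dots,1/r_{n1})\,q.
$$

We have $G_i=z^*H^{(i)}z$, where $H^{(i)}=R^*\Lambda_iR$ and $\Lambda_i\ne0$ is diagonal with entries $(\bar R^{-1})_{ik}/r_{k1}$. By construction, $H^{(i)}_{l1}=\delta_{il}$. Therefore

$$
G_i=w_i+\sum_{l,m\ge2}H^{(i)}_{lm}\,p_m\frac{w_l}{w_m}+\sum_{m\ge2}H^{(i)}_{1m}\frac{p_1p_m}{w_m}.\tag{7}
$$

Regard $w=(w_2,\dots,w_n)$ as independent complex variables. Note that $\partial/\partial\theta_l=-jw_l\,\partial/\partial w_l$, and that a non-zero Laurent polynomial is non-zero almost everywhere on the torus $|w_l|=\sqrt{p_1p_l}$. Also, differentiating in $s$ at fixed $w$ rather than at fixed $\theta$ is a column operation on the Jacobian. So it suffices to show that the Jacobians of (7) in $w$, and in $(s,w)$, are not identically singular.

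Evaluate them at $tw$ and let $t\to\infty$. The two sums in (7) are homogeneous in $w$ of degrees $0$ and $-1$. For $\tilde G=(G_2,\dots,G_n)$ we obtain

$$
\partial_w\tilde G=I+O(1/t),\qquad \partial_s\tilde G=O(1).
$$

This proves (a).

For (b), write $G_1=g_0+g_{-1}$ according to the degree in $w$, and put $H=H^{(1)}$. By Lemma 4, $H$ is not diagonal. There are two cases.

Suppose $H_{lm}\ne0$ for some distinct $l,m\ge2$. Then $\partial_sg_0$ contains the non-zero term $H_{lm}p_m'w_l/w_m$. The determinant equals $\partial_sg_0(w)+O(1/t)$ and is not identically zero.

Otherwise $g_0$ does not depend on $w$, and $H_{1m}\ne0$ for some $m\ge2$. Then $\partial_sg_{-1}$ contains the non-zero term $H_{1m}(p_1p_m)'/w_m$, and $\partial_wG_1=O(t^{-2})$. The determinant equals

$$
\big(\partial_sg_0+t^{-1}\partial_sg_{-1}(w)\big)\big(1+O(1/t)\big)+O(t^{-2}).
$$

For generic $w$ and large $t$ this is non-zero, whether or not $\partial_sg_0$ vanishes. ∎

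**Lemma 6.** *Let $u\in\mathbb S$.*

*(a) For $i\ge2$, the vector $M_i(\theta)u$ has no zero entry, for almost every $\theta$.*

*(b) If $K\ge3$, the map $\theta\mapsto|M(\theta)u|^2$ has rank at least $n-1$ almost everywhere. Under the hypotheses of Theorem 1(b), it has rank $n$ almost everywhere.*

*In (b), some minor $J$ of the stated size has $\|J\|\ge c$, uniformly in $u$.*

*Proof.* An entry of $M_iu$ is a sum over paths of indices. Distinct paths give distinct monomials, and a path that starts in the support of $u$ has a non-zero coefficient. This proves (a).

For $K\ge3$, fix the first $K-2$ angle vectors so that $M_{K-1}u$ has no zero entry. Lemma 5(a), applied to $\theta_{K-1}$, gives rank at least $n-1$.

For $K\ge4$, fix the first $K-3$ angle vectors so that $v=M_{K-2}u$ has no zero entry. Put $s=\theta_{K-2,1}$ and $p(s)=|RD(\theta_{K-2})v|^2$. For generic values of the other entries of $\theta_{K-2}$, every $p_l(s)$ is a trigonometric polynomial of degree exactly one. Then $p_1p_l$ has degree exactly two, and almost every $s_0$ meets the conditions of Lemma 5(b). The phases of $M_{K-1}u$ only shift $\theta_{K-1}$, so the rank is $n$.

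The minors are polynomials, so a rank attained once is attained almost everywhere. Their coefficients are continuous in $u$, and $\mathbb S$ is compact. ∎

### B. Step 2): The Limiting Channel Law

We treat both parts of Theorem 1 together, with the following notation.

| | Part (a) | Part (b) |
|---|---|---|
| Radial output $S$ | $\rho^{1-K}\Vert Y\Vert$ | $\log\Vert Y\Vert^2$ |
| Radial scale $\phi(t)$ | $t$ | $\log t^2$ |
| Limiting error $E_\infty$ | $\mathcal N(0,N_0/2)$, independent of $M$ | $\log\Vert Mu\Vert^2$ |

Put $E=S-\phi(\|X\|)$. Let $\nu_x$ be the law of $(E,\hat Y)$ given $X=x$, and let $\mu_u$ be the law of $(E_\infty,\widehat{Mu})$.

**Lemma 7.** *The laws $\mu_u$, $u\in\mathbb S$, and $\nu_x$, $\|x\|\ge1$, form a tame family. Moreover,*

$$
\lim_{t\to\infty}\ \sup_{\|x\|\ge t}\|\nu_x-\mu_{\hat x}\|_{\rm TV}=0.
$$

*Proof.* **Tameness.** By (5), it suffices to consider the ideal channel.

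In part (a), use $n-1$ intensities and $n$ phases as coordinates on $\mathbb S$. Surface measure is then a constant multiple of Lebesgue measure. The phases of $Mu$ are uniform and independent of its intensities. Lemmas 2(b) and 6 show that $\widehat{Mu}$ is tame, and hence so is $\mu_u$.

Each $M_i$ is a multiple of a unitary matrix. Thus $Z\sim\mathcal N_{\mathbb C}(0,N_0I)$ is independent of $\Theta$, and $S=\|x+Z\|$. The density of $S$ is bounded uniformly in $x$. Given $Z$, the direction $\hat Y$ is distributed as $\widehat{Mu}$ for some $u$. If $\Omega_E$ denotes the section of $\Omega$ at $E$, Jensen's inequality gives

$$
\nu_x(\Omega)\le C\,\mathbb E\operatorname{vol}(\Omega_E)^\beta\le C\operatorname{vol}(\Omega)^\beta.
$$

The second moments are bounded because $|E|\le\|Z\|$.

In part (b), the last diagonal factor rotates each output separately. By Lemma 6, the map $\theta\mapsto M(\theta)u$ therefore has real rank $2n$ almost everywhere. By compactness, one of its $2n\times2n$ minors has norm at least $c$. So $Mu$ is tame.

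Let $t=\|x\|\ge1$. For fixed $W$, the vector $Y/t$ is a polynomial in $\Theta$ whose coefficients are within $C\|W\|/t$ of those of $M(\Theta)\hat x$. Lemma 2(b) thus applies uniformly on the event $\|W\|\le ct$. The complementary event has probability at most $Ce^{-ct^2}$. Also, $Y$ has a bounded density because of $W_K$. Hence

$$
\Pr(Y/t\in\Omega)\le C\operatorname{vol}(\Omega)^\beta+C\min\{e^{-ct^2},\,t^{2n}\operatorname{vol}\Omega\}.
$$

The minimum is at most $C\operatorname{vol}(\Omega)^{1/2}$, so $Y/t$ is tame. Taking $\Omega$ to be a small ball shows that $\log\|Y/t\|$ has bounded second moment. Now apply (3) to $y\mapsto(\log\|y\|^2,\hat y)$.

**Convergence.** By Lemma 2(c), $u\mapsto\mu_u$ is continuous in TV. By compactness, it suffices to show that $\nu_x\to\mu_u$ along any sequence with $\|x\|\to\infty$ and $\hat x\to u$.

Some entries of $x$ may stay bounded, and their first phases need not become uniform. We therefore define a hybrid channel. It keeps the true phases $\Phi_{1,l}$ for which $u_l=0$ and replaces all other phases by independent uniform ones.

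In the hybrid channel, $V_i/\|x\|-M_i(\Theta)u\to0$ in probability. By Lemma 6(a), $|V_{i,k}|\to\infty$ in probability at every replaced phase. Couple the true and hybrid channels step by step. By Lemma 3, they disagree with probability at most $\sum C\,\mathbb E(1+|V_{i,k}|)^{-1}$, summed over the replaced phases. This tends to zero, so we may work with the hybrid channel.

In part (b), condition on $W$ and the retained phases. Then $Y/\|x\|$ is a polynomial in the uniform phases, and its coefficients converge in probability to those of $M(\theta)u$. Lemma 2(c) gives convergence in TV.

In part (a), $Z$ is still $\mathcal N_{\mathbb C}(0,N_0I)$, and the uniform phases are independent of the pair formed by $Z$ and the retained phases. Condition on this pair. By (4) and Lemma 2(c), applied to the intensities, the conditional law of $\hat Y$ converges in TV, in probability, to that of $\widehat{Mu}$. Finally, $E=\|x+Z\|-\|x\|$ is a function of $Z$. Rotating $x$ onto an axis and using Lemma 2(c) shows that $E\to\mathcal N(0,N_0/2)$ in TV. ∎

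### C. Step 3): The Capacity

Define

$$
F(U)=h(\widehat{MU})-h(E_\infty,\widehat{MU}\mid U),\qquad F^*=\sup_UF(U).
$$

By Lemmas 1 and 7, $F^*$ is finite. It equals $\Gamma-\frac12\log(\pi eN_0)$ in part (a) and $\chi$ in part (b). Put $\ell(\mathcal P)=\frac12\log(\pi en\mathcal P/2)$ in part (a) and $\ell(\mathcal P)=\log\log\mathcal P$ in part (b). We must show that $n\mathcal C=\ell(\mathcal P)+F^*+o(1)$.

Fix $\epsilon>0$. Tameness and TV bounds survive mixing and projection onto $\mathbb S$. Lemmas 1 and 7 therefore provide $t_0\ge1$ with the following property. If $\|X\|\ge t_0$ almost surely, then each of

$$
h(\hat Y),\qquad h(E,\hat Y),\qquad h(E,\hat Y\mid X)\tag{8}
$$

is within $\epsilon$ of its value in the limiting channel with input $U=\hat X$.

**Achievability.** Let $X=TU$, where $T\ge t_0$ is independent of $U$. Apply (8) with and without conditioning on $T$. This gives $I(T;E,\hat Y)\le2\epsilon$. Consequently

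$$
h(S\mid\hat Y)\ge h(\phi(T)\mid E,\hat Y)\ge h(\phi(T))-2\epsilon,
$$

and $I(X;Y)\ge h(\phi(T))+F(U)-4\epsilon$.

In part (a), let $T-t_0$ be half-normal with second moment $(\sqrt{n\mathcal P}-t_0)^2$. In part (b), let $\log T^2$ be uniform on $[\log t_0^2,\log\mathcal P]$. Both inputs meet the power constraint, and both have $h(\phi(T))=\ell(\mathcal P)+o(1)$.

**Converse.** Suppose first that $\|X\|\ge t_0$ almost surely. Then

$$
I(X;Y)\le h(S)+h(\hat Y)-h(E,\hat Y\mid X)\le h(S)+F^*+2\epsilon.
$$

We claim that $h(S)\le\ell(\mathcal P)+o(1)$. In part (a), this is the half-normal maximum entropy bound, since $S\ge0$ and $\mathbb ES^2=n\mathcal P(1+o(1))$ at most. In part (b), let $\delta(S)$ be the distance from $S$ to $[0,\log\mathcal P]$. It is at most $|E|+\|Y\|^2/\mathcal P$, so its mean is bounded. Comparison with the density proportional to $e^{-\eta\delta(s)}$ gives

$$
h(S)\le\log(\log\mathcal P+2/\eta)+C\eta.
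$$

The choice $\eta=(\log\mathcal P)^{-1/2}$ proves the claim.

For a general input, let $\alpha=\Pr(\|X\|\ge t_0)$. Inputs with $\|X\|<t_0$ carry at most $C(t_0)$ nats, since the conditional density of $Y$ is bounded. Given $\|X\|\ge t_0$, the power is at most $\mathcal P/\alpha$, and $\ell(\mathcal P/\alpha)\le\ell(\mathcal P)+\log(1/\alpha)$. With $H_2$ the binary entropy, we obtain

$$
I(X;Y)\le\ell(\mathcal P)+F^*+2\epsilon+o(1)+\Big[H_2(\alpha)+\alpha\log\tfrac1\alpha-(1-\alpha)\big(\ell(\mathcal P)-C(t_0)\big)\Big].
$$

Since $\ell(\mathcal P)\to\infty$, the supremum of the bracket over $\alpha\in[0,1]$ tends to zero. Letting $\epsilon\to0$ proves Theorem 1. ∎

## V. The Random Matrix Product and the Proof of Theorem 2

In this section, constants are also independent of $K$. Let $d=n-1$ in part (a) and $d=n$ in part (b). Let $\mathsf L_d$ be a principal $d\times d$ submatrix of $\mathsf L$. In part (a), $\mathsf L$ is a weighted graph Laplacian, and the matrix-tree theorem identifies $\det\mathsf L_d$ with the sum over trees. Both parts therefore assert that the constant equals

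$$
\frac d2\log K+\log\int_{\mathcal S}\det\big(4\pi e\,\mathsf L_d(p)\big)^{-1/2}dp+o(1).\tag{9}
$$

The main difficulty is that the fluctuations degenerate at the boundary of $\mathcal S$. We must rule out a gain from inputs placed there.

### A. Step 1): Expansion and Local Limit Theorem

Multiplying $R$ by a scalar changes neither $\Gamma$ nor $\chi$. We may thus take $a_{kk}=0$, so that $R$ is unitary in part (a). Partial sums of independent uniform angles are again independent and uniform. Hence $M$ is distributed as an independent uniform diagonal phase matrix times $\Pi_{K-1}$, where

$$
\Pi_N=e^{A_N/K}\cdots e^{A_1/K},\qquad A_i=D(\Theta_i)^*AD(\Theta_i),\qquad \mathbb EA_i=0.
$$

For unit $u$, the law of $|\Pi_Nu|$ depends only on $|u|$, and $c\le\|\Pi_Nu\|\le C$.

Assume $\sqrt K\le N\le K$ and put $\kappa=\sqrt N/K$. The symbol $O_*$ denotes a bound in $L^m$ for every finite $m$. Call a family of smooth functions of the $nN$ angles *regular* if its value, gradient, Hessian and Laplacian $\Delta$ are all $O_*(1)$, with Euclidean and Frobenius norms. Products of regular families are regular.

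**Lemma 8.** *We have $\Pi_N=I+\kappa\,\Xi_1+\kappa^2\,\Xi_2$, where $\Xi_1=N^{-1/2}\sum_iA_i$, and both $\Xi_1$ and $\Xi_2$ are regular.*

*Proof.* The claim for $\Xi_1$ is immediate, since $\Delta\Xi_1=-2\Xi_1$.

The matrices $B_i=e^{A_i/K}-I$ are independent, with $B_i=O(1/K)$ and $\mathbb EB_i=O(1/K^2)$. Apply Burkholder's inequality to the martingale parts of the two sums below:

$$
\Pi_N-I=\sum_iB_i\Pi_{i-1}=O_*(\kappa),\qquad
\Pi_N-I-\sum_iB_i=\sum_iB_i(\Pi_{i-1}-I)=O_*(\kappa^2).\tag{10}
$$

The first bound also holds for every product of consecutive factors. The sum $\sum_i(B_i-A_i/K)$ and its Laplacian are $O(\kappa^2)$. Thus $\Xi_2=O_*(1)$.

By the first bound, a first or second derivative of $\kappa^2\Xi_2$ within one segment is $O_*(\kappa/K)$. There are $O(N)$ of these. A second derivative across two segments is $O(K^{-2})$, and there are $O(N^2)$ of these. Summing squares bounds the gradient and Hessian by $O_*(\kappa^2)$.

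Finally, (10) remains true, uniformly for complex $|t|=1$, if each $B_i$ is replaced by $B_i+t\Delta B_i$. The derivative of the second expression at $t=0$ is $\Delta(\Pi_N-I-\sum_iB_i)$. By Cauchy's formula it is $O_*(\kappa^2)$. ∎

**Lemma 9.** *Let $F=N^{-1/2}\sum_if(\Theta_i)+\eta F'$ take values in $\mathbb R^m$, $m\ge2$. Suppose $f$ is a centered polynomial with bounded coefficients and $\operatorname{Cov}f\succeq cI$. Suppose $F'$ is regular and $|\eta|\le CK^{-c}$.*

*Then the law of $F$ is the sum of two positive measures. The first gives mass at most $C\operatorname{vol}(\Omega)^{1/m}$ to each $\Omega$. The second has total mass $O(K^{-b})$ for every $b$. If $\operatorname{Cov}f$ converges as $K\to\infty$, then $F$ converges in TV to the corresponding Gaussian.*

*Proof.* Let $G=\nabla F\,\nabla F^{\mathsf T}$ and $G_0=\mathbb E[\nabla f\,\nabla f^{\mathsf T}]$. Parseval's identity gives $G_0\succeq\operatorname{Cov}f$. Also $G-G_0=O_*(N^{-1/2}+|\eta|)$.

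Choose a smooth $\psi$ with values in $[0,1]$ and compact support in the positive definite matrices, equal to one on a fixed neighborhood of all possible $G_0$. By Markov's inequality, $\mathbb E[1-\psi(G)]=O(K^{-b})$ for every $b$.

For a smooth test function $g$, integration by parts in the angles gives

$$
\mathbb E[\psi(G)\nabla g(F)]=-\mathbb E\Big[g(F)\sum_\alpha\partial_\alpha\big(\psi(G)G^{-1}\partial_\alpha F\big)\Big].
$$

The sum is bounded by $C\|\Delta F\|+C\|\nabla F\|^2\|\nabla^2F\|=O_*(1)$. Hence the measure $\Omega\mapsto\mathbb E[\psi(G);F\in\Omega]$ has a density with bounded BV norm.

The Sobolev inequality bounds this density in $L^{m/(m-1)}$, which gives the first claim. By Rellich's theorem and tightness, the densities are relatively compact in $L^1$. The central limit theorem identifies their limit. ∎

### B. Step 2): The Conditional Entropy

Let $\mathbb S_+$ be the set of unit vectors in $[0,\infty)^n$. Fix $r\in\mathbb S_+$, label its entries so that $r_1\ge r_2\ge\dots\ge r_n$, and put $y=\Pi_Nr$.

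We first need a crude estimate. Let $q=(|y_l|^2)_{l\ge2}$ in part (a) and $q=|y|^2$ in part (b). Then

$$
\Pr(q\in\Omega)\le K^C\operatorname{vol}(\Omega)^c,\qquad\text{and hence}\qquad h(q)\ge-C\log K.\tag{11}
$$

To prove this, note that $e^{tA}$ is fully dispersive for small $t>0$. In part (b) it also has non-constant loss and is non-resonant. Otherwise, the terms of first order in $t$ would give $a_{kl}=\pm\bar a_{lk}$.

Now take the map of Lemma 6(b) with four segments and $R=e^{tA}$. Sum the squared moduli of all coefficients of its $d\times d$ minors. This sum is real analytic in $(t,u)$ and positive for small $t>0$. The Łojasiewicz inequality [14] states that continuous subanalytic functions $f,g$ on a compact set, with $f^{-1}(0)\subset g^{-1}(0)$, satisfy $|f|\ge c|g|^C$. So the sum is at least $ct^C$. Conditioning on all but the last three factors of $\Pi_N$ and applying Lemma 2(b) proves (11).

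Put $\zeta_l=(|y_l|-r_l)/\kappa$ for $l\ge2$. In part (a), let $\zeta=(\zeta_2,\dots,\zeta_n)$. In part (b), adjoin the entry $\zeta_1=(|y_1|-r_1)/(\kappa r_2)$. Fix $\varepsilon=1/(20n)$.

**Lemma 10.** *In part (b), assume $\kappa/r_2\le CK^{-\varepsilon}$. Then, in both parts, the vectors $\zeta$ form a tame family. If $K\to\infty$ and $r$ tends to a point with positive entries, then $h(\zeta)$ tends to the entropy of the Gaussian limit of $\zeta$.*

*Proof.* In part (a), let $F=((y_l-r_l)/\kappa)_{l\ge2}$. In part (b), let

$$
F=\Big(\frac{|y_1|^2-r_1^2}{\kappa r_2},\ \frac{|y_2|^2-r_2^2}{\kappa r_2},\ \Big(\frac{y_l-r_l}\kappa\Big)_{l\ge3}\Big).
$$

In both cases $F\in\mathbb R^{2n-2}$. By Lemma 8, it has the form in Lemma 9, with $\eta=\kappa$ or $\eta=\kappa/r_2$. The coefficients of $f$ are bounded because $a_{11}=0$ and $r_l\le r_2$ for $l\ge2$.

The function $f$ is real-linear in the variables $g_{kl}=e^{j(\theta_k-\theta_l)}$, $k<l$. Their real and imaginary parts are uncorrelated, with variance $1/2$. Keep only $g_{12},\dots,g_{1n}$. The resulting square matrix is block triangular. Its diagonal blocks are $g\mapsto r_1a_{l1}g$, except that in part (b) the block for $l=2$ is

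$$
g\mapsto2r_1\big(\Re(a_{12}\bar g),\ \Re(a_{21}g)\big).
$$

This block is invertible because $a_{12}a_{21}\notin\mathbb R$. Since $r_1\ge n^{-1/2}$, we get $\operatorname{Cov}f\succeq cI$, and Lemma 9 applies.

The map $F\mapsto\zeta$ acts coordinatewise, has $\|\zeta\|\le C\|F\|$, and satisfies (3). For a complex coordinate, the reason is that any circle meets a disc of radius $a$ in length at most $2\pi a$. For the two real coordinates, the inverse map is a quadratic with bounded coefficients.

The first measure in Lemma 9 therefore contributes at most $C\operatorname{vol}(\Omega)^c$ to $\Pr(\zeta\in\Omega)$. By (11), the second contributes at most $C\min\{K^{-b},K^C\operatorname{vol}(\Omega)^c\}$. For large $b$, this is at most $C\operatorname{vol}(\Omega)^{c/2}$. Hence $\zeta$ is tame.

When $r$ tends to a positive vector, the map $F\mapsto\zeta$ converges locally in $C^1$ to a linear surjection. Lemmas 9, 2(c) and 1 give the convergence of the entropy. ∎

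Now take $N=K-1$ and put $r'=|y|/\|y\|$. Measure entropy on $\mathbb S_+$ by its surface measure $d\sigma$. Define $h_K(r)$ as $\frac d2\log K$ plus the following entropy:

$$
\begin{aligned}
h(r')&=h(|y_2|,\dots,|y_n|)-\mathbb E\log|y_1|&&\text{in part (a)},\\
h(\log\|y\|^2,r')&=h(|y|)+\log2-n\,\mathbb E\log\|y\|&&\text{in part (b)}.
\end{aligned}
$$

The uniform output phases and the change of reference measure cancel in (2). The constant to be computed is therefore

$$
\frac d2\log K+\sup\big\{h(r')-\mathbb E\,h_K(r)\big\},\tag{12}
$$

where the supremum is over random $r\in\mathbb S_+$.

By Lemma 8, the covariance of $\sqrt K(|y|^2-p)$ tends to $2\mathsf L(p)$, where $p_k=r_k^2$. Define $h_\infty$ on the interior of $\mathbb S_+$ by

$$
e^{-h_\infty(r)}\,d\sigma(r)=\det\big(4\pi e\,\mathsf L_d(p)\big)^{-1/2}dp.\tag{13}
$$

Lemma 10 and the substitution $dp_k=2r_k\,dr_k$ give

$$
h_K\ge h_\infty-o(1)\quad\text{uniformly on compact subsets of the interior.}\tag{14}
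$$

In part (a), Fatou's lemma is used for the non-negative term $-\log|y_1|$.

We also claim that, for large $K$, $h_K\ge b_K$ on all of $\mathbb S_+$, where

$$
b_K=-C\ \text{ in part (a)},\qquad b_K(r)=\tfrac32\log\big(r_2+K^{\varepsilon-1/2}\big)-C\ \text{ in part (b)}.\tag{15}
$$

Here $r_2$ is the second largest entry of $r$. Part (a) follows from Lemma 10. In part (b), the same lemma gives $h_K\ge\log r_2-C$ when $r_2\ge K^{\varepsilon-1/2}$.

For smaller $r_2$, condition on the vector $v$ that enters the last $\lfloor K^{1-4\varepsilon}\rfloor$ factors. By Lemma 8 and the central limit theorem, $\sqrt K(v_2-r_2)$ is asymptotically a non-degenerate complex Gaussian. So, with probability $1-o(1)$ uniformly in $r$, two entries of $\hat v$ have modulus at least $K^{-1/2-\varepsilon}$. On this event, apply Lemma 10 to the remaining factors, for which $\kappa\sim K^{-1/2-2\varepsilon}$. On its complement, apply (11). This yields

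$$
h_K(r)\ge-\big(\tfrac12+(2n+1)\varepsilon+o(1)\big)\log K\ge-\tfrac23\log K\ge b_K(r),
$$

which proves the claim.

In part (b), $e^{-b_K}\le Cr_2^{-3/2}$. This is integrable on $\mathbb S_+$, because $r_2$ is comparable to the distance to the nearest axis and $n-1\ge2$. The bound $\operatorname{Cov}f\succeq cI$ also gives $h_\infty\ge-C$ in part (a) and $h_\infty\ge\log r_2-C$ in part (b). Hence the integral in (9) is finite.

### C. Step 3): Optimizing the Direction

**Upper bound.** Let $\vartheta:\mathbb S_+\to[0,1]$ be Lipschitz with compact support in the interior, and put $g_K=\vartheta h_\infty+(1-\vartheta)b_K$. By (14) and (15), $h_K\ge g_K-o(1)$ uniformly.

The Lipschitz constant of $g_K$ is $O(K^{1/2-\varepsilon})$, while $\mathbb E\|r'-r\|=O(K^{-1/2})$. Hence $\mathbb Eg_K(r)=\mathbb Eg_K(r')+o(1)$. Gibbs' inequality and convexity now give

$$
h(r')-\mathbb Eh_K(r)\le\log\int e^{-g_K}d\sigma+o(1)
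\le\log\int\big(\vartheta e^{-h_\infty}+(1-\vartheta)e^{-b_K}\big)d\sigma+o(1).
$$

Let $K\to\infty$ and then let $\vartheta$ increase to one. The term with $b_K$ vanishes by dominated convergence. By (12) and (13), the constant is at most (9).

**Lower bound.** Use the first $n-1$ entries of $p=|r|^2$ and $p'=|r'|^2$ as coordinates. Put $\xi=p'-p$ in part (a) and $\xi=(p'-p,\log\|y\|^2)$ in part (b). By the chain rule, the objective in (2) equals $h(p)-h(\xi\mid p')$.

To first order, $\xi$ is a linear function, with determinant one, of $d$ entries of $|y|^2-p$. Lemma 8 therefore gives $\sqrt K\xi=O_*(1)$ and

$$
K\,\mathbb E[\xi\xi^{\mathsf T}\mid p]\to\Sigma(p)\ \text{ uniformly},\qquad\det\Sigma=\det(2\mathsf L_d).
$$

Give $p$ the density proportional to $(\det\Sigma)^{-1/2}$ on a closed simplex $\mathcal S'\subset\mathcal S$. Extend $\Sigma$ from $\mathcal S'$ to a continuous positive definite function on the closure of $\mathcal S$. Comparison with the density $\mathcal N(0,\Sigma(p')/K)$ gives

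$$
h(\xi\mid p')\le\tfrac12\mathbb E\log\det\big(2\pi e\,\Sigma(p)/K\big)+o(1).
$$

The objective is thus at least (9) with $\mathcal S'$ in place of $\mathcal S$. Letting $\mathcal S'$ increase to $\mathcal S$ proves Theorem 2. ∎

## VI. Proof of Theorem 3

Here $K$ is fixed again. Let $Q=\lfloor|M(\Phi)X|\rfloor$, with the integer part taken entrywise.

**Lemma 11.** *For every input of finite power, $|I(X;Y)-I(X;Q)|\le C$.*

*Proof.* By (4), $|Y|-Q$ has bounded second moment. Hence $H(Q\mid Y)\le C$, which gives $I(X;Q)\le I(X;Y)+C$.

In the coordinates $(|Y|,\arg Y)$, the same fact gives $h(Y\mid Q)\le C$. Given $(X,Q,V_K)$, the output is produced by one nonlinear step with fresh noise. Its amplitudes have bounded Rice densities, and its phases have bounded conditional densities by Lemma 3. Thus $h(Y\mid X,Q)\ge-C$ in these coordinates, and $I(X;Y\mid Q)\le C$. ∎

We shall use the following consequence of the inequality $H(\lfloor V\rfloor)\ge h(V)$. If $q\in[0,C]^m$ is random, then

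$$
H(\lfloor t\sqrt q\rfloor)\ge m\log t+h(q)-C.\tag{16}
$$

**Upper bound for $K\ge3$.** By (5) and Lemmas 1, 2 and 6, some $n-1$ intensities of $M(\Phi)\hat x$ have entropy at least $-C$. Let $N=\lfloor\log\max(1,\|X\|)\rfloor$. Then (16) gives $H(Q\mid X)\ge(n-1)\mathbb EN-C$. Given $N$, the vector $Q$ takes at most $Ce^{nN}$ values. By Gibbs' inequality,

$$
I(X;Q)\le H(N)+\mathbb EN+C\le\log\sum_{i\ge0}e^{\,i-e^{2i}/\mathcal P}+\frac{\mathbb Ee^{2N}}{\mathcal P}+C\le\tfrac12\log\mathcal P+C.
$$

**Lower bound in part (a).** Constant loss is covered by Theorem 1. In the other cases, send $X=\frac12\sqrt{\mathcal P}\,(s,0,\dots,0)$ with $s$ uniform on $[1,2]$.

If $R$ is resonant, (6) gives $\big|\sum_k(-1)^kQ_k^2\big|=|b|^{K-1}\|X\|^2+O(\sqrt{\mathcal P})$. So $Q$ determines $\|X\|$ to within $O(1)$, and $I(X;Q)\ge\frac12\log\mathcal P-C$.

It remains to treat $K=3$ with non-constant loss and non-resonant $R$. The curve $p_k(s)=s^2|r_{k1}|^2$ satisfies the conditions of Lemma 5(b). Lemmas 1 and 2, with (5) and (16), give $H(Q)\ge\frac n2\log\mathcal P-C$. Given $X$, the amplitudes depend on $n-1$ phase differences through a $C\sqrt{\mathcal P}$-Lipschitz map. Hence $H(Q\mid X)\le\frac{n-1}2\log\mathcal P+C$, and the bound follows.

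**Part (b).** By data processing, it suffices to take $K=2$. Send $X=\frac12\sqrt{\mathcal P}\,s$, where $s=(u_1,tu_2,\dots,tu_n)$. The $u_l$ are uniform on $[1,2]$, $\log t$ is uniform on $[-\frac12\log\mathcal P,\log t_0]$, and all are independent. The number $t_0>0$ is small and fixed.

Let $q=|RD(\Phi_1)s|^2$ and $J=\det(\partial q/\partial s)$. By (7), at $s_2=\dots=s_n=0$ the coefficient of $\prod_{l\ge2}e^{j(\theta_1-\theta_l)}$ in $\det(\partial G/\partial s)$ is $2s_1^n$. For small $t_0$, the polynomial $J(s,\cdot)$ thus has norm at least $c$. Then (5) and Lemma 2(a) give $\mathbb E\log|J|\ge-C$. Also, (5) gives $I(s;\Phi_1)\le C$.

Where $J\ne0$, the map $s\mapsto q$ is at most $C$-to-one by Bézout's theorem. A change of variables yields

$$
h(q)\ge h(q\mid\Phi_1)\ge h(s)-C\ge(n-1)\mathbb E\log t+\log\log\mathcal P-C.
$$

For the last inequality, pass to the coordinates $\log s_l$ and apply the chain rule, taking $\log s_1$ and the differences $\log s_l-\log s_2$, $l\ge3$, first.

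Given $X$, the amplitudes are $C\sqrt{\mathcal P}\,t$-Lipschitz in $n-1$ phase differences. So $H(Q\mid X)\le(n-1)\mathbb E\log(\sqrt{\mathcal P}\,t)+C$. Combining this with (16) and Lemma 11 proves part (b). ∎

## VII. Review of Related Work

The model, the two leading terms in (1), and the view of the fiber as a fading channel at high power are due to Yousefi [1]. So is the splitting of the input into a bounded and an unbounded part in this problem. The randomization of the phase without dispersion was analyzed in [3].

We have not used (1), because its two derivations in [1] need repair. The first bounds the information in the direction by a constant after only two nonlinear steps [1, Lemma 2]. Theorem 3(b) shows that this is impossible. The second requires $h(M)>-\infty$ [1, Lemmas 7 and 9]. However, $|\det M|$ is deterministic, so $M$ has no density. Lemma 6 replaces that requirement.

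The upper bound $\log(1+\mathrm{SNR})$ is proved in [4]. Lower bounds for a number of segments that grows with the power are given in [5] and [2]. Sefidgaran and Yousefi [2] showed that $M$ is a diagonal matrix plus fluctuations of order $K^{-1/2}$. From this they obtained rates of $\frac12\log K+O(1)$ per sample for the fading model, with $K$ a power of the SNR. Lemma 8 refines their expansion. Theorem 2 concerns the other order of limits, and it includes the converse and the additive constant.

The fading number was introduced by Lapidoth and Moser [6]. The expression for $\chi$ in (2) is the one Moser [7] derived for linear fading with a matrix of finite differential entropy. Theorem 1(b) shows that it also governs the fiber, where the matrix is singular in law and depends on the input and the noise. For $K=2$, the ideal channel is a phase noise channel studied by Yang and Shamai [8]. For generic matrices and $n\ge3$, their lower bound for that channel is stronger than the bound in Theorem 3(b), which we use only for sharpness.

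Jacobians and Bézout's theorem were applied to noncoherent capacity in [9], [10]. Lemma 2(c) is a known type of result [11]. Lemma 9 uses the integration by parts method of Malliavin calculus, applied to the central limit theorem in [12]. The optimal density in Section V-C is an instance of Jeffreys' prior [13].

## VIII. Conclusions

For the fully dispersive split-step model, (1) holds precisely for constant loss with $K\ge3$ and for non-constant, non-resonant loss with $K\ge4$. In these cases Theorem 1 gives the capacity up to $o(1)$. Theorem 2 makes the constants explicit for a finely divided fiber, under its coupling conditions.

The power tends to infinity first, with $n$ and $K$ fixed, so nothing is claimed about the continuous-space or continuous-time channel. The constant term in the cases of Theorem 3 remains open. So does the large-$K$ form of $\chi$ for $n=2$, where the integral in Theorem 2(b) diverges.

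## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* A tame law has a density $p$, and $\operatorname{vol}\{p>t\}\le1/t$. Hence $\Pr(p(Z)>t)\le Ct^{-\beta}$, and $\int p^{1+2\eta}\le C$ for small $\eta>0$. For $a,b\ge0$,

$$
|a\log a-b\log b|\le C|a-b|^{1-\eta}+C|a-b|(a+b)^\eta.
$$

Let $p,q$ belong to the family and put $\delta=\|p-q\|_1$. By the Cauchy–Schwarz inequality, both $\int|p-q|(p+q)^\eta$ and $\int|p-q|(1+\|z\|)$ are at most $C\sqrt\delta$. Take $\eta$ so small that $(1+\|z\|)^{-(1-\eta)/\eta}$ is integrable. Hölder's inequality then gives $\int|p-q|^{1-\eta}\le C\delta^{(1-\eta)/2}$. This proves uniform continuity. The same calculation with $q=0$ proves boundedness. ∎

*Lemma 2.* (a) In one variable, factorization gives $|J(z)|\ge c\|J\|\prod_i\min(1,|z-z_i|)$ for $1\le|z|\le2$, where the $z_i$ are the roots. The claim follows. In several variables, view $J$ as a polynomial in the last one. One of its coefficients has norm $\|J\|$. Apply the induction hypothesis to that coefficient and the one-variable bound to $J$, each with $\sqrt t$ in place of $t$.

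(b) Fix the variables that are not differentiated in the minor. By Bézout's theorem, $f(\xi)=y$ has at most $C$ solutions with $J\ne0$. A change of variables and part (a) give

$$
\Pr(f(\xi)\in\Omega)\le Ct^c+\frac{C\operatorname{vol}\Omega}{t\|J\|}.
$$

Now optimize $t$.

(c) Up to a small $L^1$ error, write the density of $\xi$ as a finite sum of continuous functions with small supports. Choose the supports so that, near each one, $f$ together with some of the original coordinates is a diffeomorphism. The same then holds for $f_i$ when $i$ is large, and the inverse maps and their Jacobians converge. The transformed densities therefore converge in $L^1$. Integrating out the added coordinates finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Condition on $S_2,\dots,S_L$, which include $W$. Then $v+S_1\sim\mathcal N_{\mathbb C}(b,s^2)$, with $b=v+S_2/2$ and $s^2=\sigma^2/(2L)$. The phase $\Phi$ is a known shift of $\gamma\mu|v+S_1|^2$. The density of $|v+S_1|^2$ is

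$$
g(t)=s^{-2}e^{-(t+|b|^2)/s^2}I_0\big(2|b|\sqrt t/s^2\big),\qquad t\ge0.
$$

The product formula for $I_0$ shows that $g$ is log-concave, and hence unimodal. The bound $I_0(z)\le Ce^z/\sqrt{1+z}$ gives $\sup g\le C/(1+|b|)$. So the total variation of the function $g$ is at most $C/(1+|b|)$.

The density of $\Phi$ modulo $2\pi$ is a Riemann sum of $g$ with fixed spacing. It therefore differs from $1/2\pi$ by at most $C/(1+|b|)$. Both claims follow, since $\mathbb E(1+|b|)^{-1}\le C/(1+|v|)$. ∎

## References

[1] M. I. Yousefi, "The asymptotic capacity of the optical fiber," arXiv:1610.06458, 2016.

[2] M. Sefidgaran and M. Yousefi, "Lower bound on the capacity of the continuous-space SSFM model of optical fiber," *IEEE Trans. Inf. Theory*, 2022; arXiv:2011.11341.

[3] M. I. Yousefi and F. R. Kschischang, "On the per-sample capacity of nondispersive optical fibers," *IEEE Trans. Inf. Theory*, 2011.

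[4] G. Kramer, M. I. Yousefi, and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," arXiv:1503.07652, 2015.

[5] K. Keykhosravi, E. Agrell, and G. Durisi, "Rates achievable on a fiber-optical split-step Fourier channel," arXiv:1512.01843, 2015.

[6] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, 2003.

[7] S. M. Moser, "The fading number of memoryless multiple-input multiple-output fading channels," *IEEE Trans. Inf. Theory*, 2007.

[8] S. Yang and S. Shamai, "On the multiplexing gain of discrete-time MIMO phase noise channels," arXiv:1603.05584, 2016.

[9] V. I. Morgenshtern *et al.*, "Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem," arXiv:1204.2775, 2012.

[10] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Generic correlation increases noncoherent MIMO capacity," arXiv:1306.1057, 2013.

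[11] Yu. A. Davydov, M. A. Lifshits, and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals*. AMS, 1998.

[12] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, 2016.

[13] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, 1994.

[14] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, 1988.
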